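# CHECKING A LOTTERY WITHOUT A MARGIN FROM NOISY APPROVAL QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without noise, one query reveals whether an agent accepts a lottery. We ask what this single answer costs when responses become uninformative near the agent's threshold and the lottery is not promised any margin. Suppose there are $m$ alternatives, utilities and thresholds are multiples of $\varepsilon$, and a response at margin $g$ has bias at least $\lambda|g|^\beta$. We show that checking $k$ successive lotteries requires $\widetilde\Theta(\lambda^{-2}\varepsilon^{-4\beta}\min\{km^{2\beta},m\})$ queries. For $\beta\ge1/2$, one check is therefore as expensive as learning the agent's entire acceptance set. For $\beta<1/2$, it is polynomially cheaper, however close the lottery is to the boundary. We also prove that the known upper bound for exact consensus is optimal jointly in the numbers of agents and alternatives when $\beta\ge1/2$, and for every $\beta$ when these numbers are comparable. In the latter case, a predicted lottery saves a polynomial factor if and only if $\beta<1/2$.

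## 1 INTRODUCTION

Suppose a group is asked to approve the uniform lottery over $m$ options. Each option either meets the group's requirement exactly or misses it by one unit, so the lottery is acceptable only if no option misses. We could ask about the $m$ options separately. We could also ask about the lottery itself, but a single shortfall is then diluted by a factor of $m$, and the group may have trouble noticing it. Which method is cheaper depends on how quickly answers deteriorate near the threshold.

Now let the probabilities be proportional to $1/2,1/4,1/8,\ldots$, and allow options to exceed the requirement as well. A shortfall may be diluted exponentially, or almost cancelled by a surplus. Asking about the lottery becomes hopeless. It appears that we must learn everything about the group to obtain one verdict.

Choo et al. (2026) introduced the search for unanimously acceptable lotteries with noiseless queries, where checking is immediate. Anonymous (2027) introduced near-threshold noise into this problem. That paper checks a lottery cheaply when it has a known positive margin, and avoids boundary lotteries by learning whole acceptance sets. Yet a lottery without margin may be the only possible agreement, so it is natural to want to confirm one.

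We ask how many noisy answers are needed to replace one noiseless answer. In its dependence on $m$, no lottery turns out to be harder than the uniform one, up to logarithmic factors.

### 1.1 Contributions

There are $n$ agents and $m$ alternatives. Throughout,

$$U:=\lambda^{-2}\varepsilon^{-4\beta},\qquad \theta:=\min\{1,2\beta\}.$$

Up to logarithms, $U$ is the cost of locating one agent's boundary between two alternatives (Anonymous, 2027). Table 1 collects our bounds.

**Checking one lottery.** Any lottery with $s$ nonzero probabilities can be checked exactly using $\widetilde O(s^\theta U)$ queries per agent, and this is optimal (Section 3). The probabilities may be arbitrary real numbers. For $\beta<1/2$, the algorithm asks about only polylogarithmically many distinct lotteries. The best previous bound was $\widetilde O(sU)$, obtained by learning the acceptance set.

**Checking many lotteries.** Earlier checks reveal information about the agent, which might make later checks cheaper. In the worst case they do not. It is optimal either to check each lottery from scratch or to learn the whole set (Section 4). The lower bound uses a polynomial method for near-threshold noise.

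**Exact agreement and predictions.** Anonymous (2027) solves exact consensus with $\widetilde O(nmU)$ queries, proves a lower bound of order $nU+m\lambda^{-2}\varepsilon^{-2\beta}$, and leaves the gap open. We match the upper bound for all $n,m\ge2$ when $\beta\ge1/2$, and for every $\beta$ when $C\log m\le n=O(m)$. We also determine how much a predicted lottery without margin can save (Section 5).

Table 1: Query bounds, omitting logarithmic factors. Lower bounds assume $\varepsilon\le1/2$. The term $m\min\{n,m\}$ requires $n\ge C\log m$ for an absolute constant $C$.

| **Task** | **Upper bound** | **Lower bound** |
|---|---|---|
| Check one lottery, $n$ agents | $nm^\theta U$ | $nm^\theta U$ |
| Check $k$ successive lotteries, one agent | $\min\{km^{2\beta},m\}U$ | $\min\{km^{2\beta},m\}U$ |
| Exact consensus | $nmU$ (Anonymous, 2027) | $(nm^\theta+m\min\{n,m\})U$ |
| Exact consensus, best predicted lottery | $n\min\{n,m\}^\theta U$ | $n\min\{n,m\}^\theta U$ |

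### 1.2 Related Work

**Noisy approval and boundary queries.** When errors are bounded away from $1/2$, majority voting simulates a noiseless query (Feige et al., 1994). Anonymous (2027) and Teh & Goldberg (2026a;b) use this simulation for lotteries. We give its counterpart under near-threshold noise. Blum et al. (1998) study learning with unreliable boundary queries. Sharma (2026) labels points when answers are arbitrary in a narrow relative-margin band. That result excludes points on the boundary and uses nearly linearly many queries in the dimension.

**Signs from fingerprints.** Finding the sign of a sum from random modular tests is an idea from circuit and communication complexity (Goldmann et al., 1992; Nisan, 1993; Viola, 2015). Our version also resembles phase estimation (Kitaev, 1995), and our bound on the number of relevant scales is a variant of a lemma of Goemans (see Radzik, 1992). Our difficulty is that agents report no numbers. We must discover an agent's unit of utility from signs alone, without reading most of her utilities.

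**Lower bound methods.** We use the polynomial method (Nisan & Szegedy, 1994; Beals et al., 2001). Ben-David & Blais (2020) study weakly biased queries to individual bits, whereas our queries may involve every bit. One consensus bound adapts the hidden biased coordinate problem of Shamir (2014) and Braverman et al. (2016).

## 2 MODEL AND PRELIMINARIES

We use the model of Anonymous (2027). A *lottery* $\mathbf x$ is a probability vector over the alternatives, and $\mathbf e_j$ is the $j$th pure lottery. Agent $i$ has unknown utilities $u_i\in[0,1]^m$ and threshold $\tau_i\in(0,1]$. Her *margin* is $g_i(\mathbf x)=\langle u_i,\mathbf x\rangle-\tau_i$, and she accepts $\mathbf x$ when $g_i(\mathbf x)\ge0$. We always assume *$\varepsilon$-precision*: $Q=1/\varepsilon$ is an integer, and all utilities and thresholds are multiples of $\varepsilon$.

**Definition 2.1** (Exact checking and consensus)**.** To *check* a lottery for an agent is to decide whether she accepts it. *Exact consensus* asks for a lottery accepted by all agents, or NULL if there is none. An algorithm is *$(1-\delta)$-correct* if it succeeds with probability at least $1-\delta$ for every instance and admissible oracle.

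### 2.1 Noisy Queries

A query names an agent and a lottery and receives one bit. The parameters $\lambda\in(0,1/4]$ and $\beta>0$ are known.

**Definition 2.2** (Near-threshold noise)**.** An oracle is *admissible* if, after every history, the mean response at margin $g$ is at least $1/2+\lambda|g|^\beta$ when $g\ge0$, and at most $1/2-\lambda|g|^\beta$ when $g<0$.

Only queries are counted. Upper bounds hold on every execution unless stated otherwise. Lower bounds concern expected counts and assume $\varepsilon\le1/2$ and $\delta<1/4$. Constants may depend on $\beta$. We use one earlier algorithm.

**Fact 2.3** (Anonymous, 2027, Theorem E.3)**.** *With probability at least $1-\delta$, one agent's acceptance set can be learned exactly using $O(mU\log(2Q)\log(2m\log(2Q)/\delta))$ queries.*

## 3 CHECKING ONE LOTTERY UNDER NEAR-THRESHOLD NOISE

Finite precision does not bound the margin of a given lottery away from zero, so no fixed number of repetitions can check it. We instead use the fact that $a_j=Qg_i(\mathbf e_j)$ is an integer. For any $\alpha>0$, let $\mathbf y$ consist of the fractional parts of $\alpha\mathbf x$. Then

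$$\langle\mathbf a,\mathbf y\rangle\equiv\alpha\langle\mathbf a,\mathbf x\rangle\pmod 1.$$

The right-hand side magnifies the margin as much as we wish, while the coordinates of $\mathbf y$ remain in $[0,1]$. It is enough to estimate the left-hand side to constant accuracy for a few values of $\alpha$.

Such an estimate requires a unit of measurement. We first find one alternative with positive margin and one with negative margin, or settle the check along the way. Random subsets then reveal these two margins in units of $\gcd(a_1,\ldots,a_m)$.

**Theorem 3.1.** *For every $\delta\in(0,1)$, a lottery with $s$ nonzero coordinates can be checked for one agent, with error probability at most $\delta$, using $O(s^\theta U\log^5(2sQ/\delta))$ queries. For $\beta\le1/2$, they involve only $O(\log^3(2sQ/\delta))$ distinct lotteries.*

The dependence on the support and on the precision can be required simultaneously, and for each agent separately.

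**Theorem 3.2.** *For $n\ge1$ and $2\le s\le m$, there is a lottery with $s$ nonzero coordinates such that every $(1-\delta)$-correct test of its unanimous acceptance needs $\Omega(ns^\theta U\log(1/\delta))$ queries in the worst case.*

All our lower bounds use *bit agents*. Such an agent hides a string $\mathbf b\in\{0,1\}^d$ in the last digits of her utilities. Any query whose response depends on $\mathbf b$ amounts to a probability vector $\boldsymbol\pi$ on $[d]$ and a number $t\in[0,1)$. It asks whether $\langle\mathbf b,\boldsymbol\pi\rangle\le t$, and its mean response is

$$\tfrac12+\mu\,\phi(t-\langle\mathbf b,\boldsymbol\pi\rangle),\qquad \mu=\lambda(2\varepsilon^2)^\beta,\quad \phi(u)=\operatorname{sgn}(u)|u|^{\theta/2}.\tag{1}$$

Note that $\mu^{-2}=\Theta(U)$. Appendix B constructs these agents and proves both theorems.

## 4 CHECKING A SEQUENCE OF LOTTERIES

In a negotiation, one verdict leads to another proposal. Suppose a *proposer* presents up to $k$ lotteries, using private randomness and the earlier verdicts. The algorithm must give each verdict before seeing the next lottery. It succeeds if all verdicts are correct.

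**Theorem 4.1.** *For $m\ge2$ and $k\ge1$, successive proposals can be checked for one agent using $\widetilde O(\min\{km^{2\beta},m\}U)$ queries. Every algorithm that is $(1-\delta)$-correct against all proposers needs $\Omega(\min\{km^{2\beta}/\log^5m,\;m\}\,U)$ queries in the worst case.*

In particular, any noiseless algorithm making at most $k_i$ queries to each agent $i$ can be simulated with $\widetilde O(U\sum_i\min\{k_im^{2\beta},m\})$ noisy queries.

Theorem 3.2 compares strings that differ in one bit. That argument cannot be repeated, since a few fingerprints already distinguish all such pairs. We need a property of cheap algorithms that remains useful after much has been learned.

**Lemma 4.2.** *There is an absolute constant $c>0$ with the following property. Let $\beta\le1/2$ and $d\ge20$. Suppose a randomized algorithm always makes at most*

$$T_0:=c\mu^{-2}d^{2\beta}/\log^4d$$

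*queries to a bit agent and outputs $\pm1$. Then its expected output is within $1/10$, at every $\mathbf b\in\{0,1\}^d$, of a polynomial of degree at most $d/10$.*

A proposer can force the algorithm to compute random parities of $\mathbf b$. A new parity is almost uncorrelated with every bounded polynomial of this degree, until the algorithm has acquired $\Omega(d)$ bits of information. Appendix C gives the proofs.

## 5 EXACT CONSENSUS WITH AND WITHOUT A PREDICTED LOTTERY

A consensus algorithm chooses its own lottery, so the hardness of checking does not apply to it directly. We add agents whose constraints make feasibility depend on the hidden bits.

**Theorem 5.1.** *For $n,m\ge2$, every $(1-\delta)$-correct exact consensus algorithm has worst-case query complexity*

*(i) $\Omega(nm^\theta U\log(1/\delta))$; and*

*(ii) $\Omega(m\min\{n,m\}U/\log m)$, provided $n\ge C\log m$ for a sufficiently large absolute constant $C$.*

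For $\beta\ge1/2$, learning every acceptance set is thus an optimal way to find agreement, up to logarithms. Next, suppose the algorithm receives a predicted lottery and must remain correct whatever the prediction is.

**Theorem 5.2.** *There is a $(1-\delta)$-correct exact consensus algorithm that uses $\widetilde O(nmU)$ queries for every prediction. If the prediction is unanimously acceptable and has $s$ nonzero coordinates, it stops within $\widetilde O(ns^\theta U)$ queries with probability at least $1-\delta$. Every feasible instance admits such a prediction with $s\le\min\{n+1,m\}$.*

*Conversely, for $n,m\ge2$, there is a feasible instance and an admissible oracle on which every $(1-\delta)$-correct algorithm needs $\Omega(n\min\{n,m\}^\theta U\log(1/\delta))$ queries, for every prediction.*

For $n=m$, consensus costs $\widetilde\Theta(m^2U)$ without a prediction and $\widetilde\Theta(m^{1+\theta}U)$ with the best one. These differ by a polynomial factor exactly when $\beta<1/2$. Appendix D proves both theorems.

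## 6 CONCLUSION

Under finite precision, a lottery can be checked without a margin, and the noise exponent determines whether checking is easier than learning. Below $\beta=1/2$, a few heavily diluted questions are cheaper than one question per alternative. From $\beta=1/2$ onward, one verdict costs as much as all verdicts.

Two gaps remain when $\beta<1/2$. Our consensus bounds do not match if $n$ is much larger than $m$ or smaller than $C\log m$. Also, the lower bound in Theorem 4.1 relies on proposals arriving one at a time. We do not know whether a batch of lotteries can be checked more cheaply.

### AI USE STATEMENT

This paper, including its proofs, was written by an AI system and has not been independently verified.

# A STATISTICAL FACTS USED IN THE PROOFS

The first tool is the three-outcome test of Anonymous (2027, Appendix H.1).

**Lemma A.1.** *For $\gamma\in(0,1]$, repeating a query $O(\lambda^{-2}\gamma^{-2\beta}\log(2/\delta_0))$ times gives an outcome in $\{+,-,?\}$. With conditional probability at least $1-\delta_0$, these outcomes imply $g\ge0$, $g<0$, and $|g|\le\gamma$, respectively.*

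*Proof.* Put $h=\lambda\gamma^\beta/2$. Return $+$ if the average response exceeds $1/2+h$, return $-$ if it is below $1/2-h$, and return $?$ otherwise. By the Azuma–Hoeffding inequality, with probability at least $1-\delta_0$ the average differs by less than $h$ from the average conditional mean. Definition 2.2 then gives the implications. □

A *history* contains the algorithm's random seed and all queries and responses. The next lemma is the standard change-of-measure bound (Kaufmann et al., 2016). Anonymous (2027, Lemma C.2 and Appendix G.5) proves it in this form.

**Lemma A.2.** *The KL divergence between the history laws $P_0,P_j$ of two oracles is the $P_0$-expected sum of the divergences of the individual responses. It is at least $\frac14\log(1/\delta)$ if some event has probability at least $1-\delta$ under $P_0$ and at most $\delta<1/4$ under $P_j$.*

We also use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

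# B PROOFS FOR SECTION 3

## B.1 Tests used in Theorem 3.1

Discard the alternatives outside the support, and order the rest so that $x_1\ge\cdots\ge x_s>0$. If $\beta>1/2$ or $s=1$, apply Fact 2.3 to these alternatives. Assume from now on that $\beta\le1/2$ and $s\ge2$.

The vector $\mathbf a$ has integer entries in $[-Q,Q]$, and we must decide whether $v:=\langle\mathbf a,\mathbf x\rangle$ is nonnegative. Set

$$L=\lceil\log_2s\rceil,\qquad \Lambda=\log(2sQ/\delta),\qquad \eta=\frac1{2000\,sQL}.$$

To *test* a nonnegative vector $\mathbf y$, apply Lemma A.1 to $\mathbf y/\|\mathbf y\|_1$ with $\gamma=\varepsilon\eta$. The zero vector receives $?$. A correct test satisfies

$$+\Rightarrow\langle\mathbf a,\mathbf y\rangle\ge0,\qquad -\Rightarrow\langle\mathbf a,\mathbf y\rangle<0,\qquad ?\Rightarrow|\langle\mathbf a,\mathbf y\rangle|\le\eta\|\mathbf y\|_1.\tag{2}$$

The algorithm below makes $O(\Lambda^3)$ tests. Divide error allowance $\delta/2$ among them. Each costs $O(U(sL)^{2\beta}\Lambda)=O(Us^{2\beta}\Lambda^2)$ queries, which gives the stated bound. If an error makes a step undefined, stop with any output.

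The algorithm also uses three collections of random samples, all drawn in advance. Each will have a required property with probability at least $1-\delta/6$. These properties involve only $\mathbf a$, $\mathbf x$, and the samples, so the oracle cannot affect them. We prove correctness assuming these properties and (2).

## B.2 Finding alternatives on both sides of the threshold

**Signs of subset sums.** For $\mathbf z\in\{0,1\}^s$, the test of $\mathbf z$ returns $-$ exactly when $\langle\mathbf a,\mathbf z\rangle\le-1$. Distinguishing a positive sum from zero requires a rejected lottery $\mathbf r$. Since $\langle\mathbf a,\mathbf r/(2Q)\rangle\in[-1/2,0)$, the test of $\mathbf z+\mathbf r/(2Q)$ returns $+$ exactly when $\langle\mathbf a,\mathbf z\rangle\ge1$. Given $\mathbf r$, two tests thus determine whether the sum is negative, zero, or positive.

**Lemma B.1.** *Given a lottery $\mathbf r$, a procedure with $O(\Lambda^2)$ tests returns indices $t,t'$ and a sign $\sigma\in\{\pm1\}$. If $\mathbf r$ is rejected, then $\sigma a_t>0$, and $\sigma v\le0$ implies $\sigma a_{t'}<0$.*

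*Proof.* For each prefix of $[s]$, draw $O(\Lambda)$ uniform subsets of it. If $\mathbf a$ is nonzero on the prefix, each subset has nonzero sum with probability at least $1/2$. With probability at least $1-\delta/6$, every such prefix therefore has a sample with nonzero sum.

Suppose $\mathbf r$ is rejected. Binary search over prefixes finds the first $t$ with $a_t\ne0$. One more test finds $\sigma=\operatorname{sgn}(a_t)$. For $B\subseteq\{t+1,\ldots,s\}$, write $\mathbf w_B=\sum_{j\in B}(x_j/x_t)\mathbf e_j$, whose entries are at most one. Put $c_h=2^{-h}(1-h/(2L))$.

Assume $\sigma v\le0$. For $h=0,\ldots,L$, we maintain a set $B$ with

$$|B|\le2^{L-h},\qquad \sigma\langle\mathbf a,\mathbf w_B\rangle\le-c_h|a_t|.$$

The initial set $\{t+1,\ldots,s\}$ qualifies because $v=x_t(a_t+\langle\mathbf a,\mathbf w_B\rangle)$.

Split $B$ evenly into $B',B''$ and test $\mathbf y=\mathbf w_{B'}+c_{h+1}\mathbf e_t$. If the outcome is the sign opposite to $\sigma$, then $\sigma\langle\mathbf a,\mathbf y\rangle\le0$, and we keep $B'$. Otherwise, since $\|\mathbf y\|_1\le2s2^{-h}$,

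$$\sigma\langle\mathbf a,\mathbf y\rangle\ge-\eta\|\mathbf y\|_1\ge-\frac{2^{-h}}{2L}\ge-(c_h-2c_{h+1})|a_t|.$$

Hence $\sigma\langle\mathbf a,\mathbf w_{B'}\rangle\ge-(c_h-c_{h+1})|a_t|$. Subtracting from the invariant gives $\sigma\langle\mathbf a,\mathbf w_{B''}\rangle\le-c_{h+1}|a_t|$, and we keep $B''$.

Since $c_L>0$, the final set is a singleton $\{t'\}$ with $\sigma a_{t'}<0$. The procedure performs the same steps when its assumptions fail, returning arbitrary values where necessary. □

**Starting without a rejected lottery.** First run the procedure with $\mathbf r=\mathbf x$, and test $\mathbf e_t$ and $\mathbf e_{t'}$. If $v<0$, Lemma B.1 shows that one of them is rejected. So if neither is rejected, we output *accept*.

Otherwise we have a rejected pure lottery. Run the procedure again with this lottery as $\mathbf r$, and determine the sign of the new $a_{t'}$. If $\sigma a_{t'}\ge0$, then $\sigma v>0$, which settles the check. In the remaining case we know pure lotteries $\mathbf e_+,\mathbf e_-$ whose entries in $\mathbf a$ are $p>0$ and $-q<0$. The integers $p,q\le Q$ are still unknown.

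## B.3 Recovering the unit of utility

The next search extends the midpoint search of Anonymous (2027, Lemma 3.1) to subset sums.

**Lemma B.2.** *For $\mathbf z\in\{0,1\}^s$, the ratio $\langle\mathbf a,\mathbf z\rangle/q$ can be found exactly using $O(\Lambda)$ tests.*

*Proof.* Determine the sign of $N=\langle\mathbf a,\mathbf z\rangle$, and suppose first that $N>0$. Then $N/q$ is among the candidates $N'/q'$ with $N'\in[sQ]$ and $q'\in[Q]$. Perform binary search by testing $\mathbf z+\zeta\mathbf e_-$, where $\zeta$ is the midpoint of consecutive candidates $r_1<r_2$. This vector has value $N-\zeta q$. It suffices to exclude the outcome $?$.

The numbers $N-r_1q$ and $N-r_2q$ do not have opposite signs. At least one is nonzero, say at $N'/q'\in\{r_1,r_2\}$, and has magnitude at least $1/q'$. Thus $|N-\zeta q|\ge1/(2q')$. Consecutive candidates differ by at most one, so

$$\|\mathbf z+\zeta\mathbf e_-\|_1\le s+1+sQ/q'\le3sQ/q'.$$

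The ratio of absolute value to norm is at least $1/(6sQ)>\eta$, as required.

Taking $\mathbf z=\mathbf e_+$ gives $p/q$. If $N<0$, the same search with $\mathbf e_+$ gives $|N|/p$, and hence $N/q$. □

Let $G=\gcd(a_1,\ldots,a_s)$. Apply Lemma B.2 to $O(\Lambda)$ uniform vectors in $\{0,1\}^s$, with sums $N_1,N_2,\ldots$. The least common denominator of the ratios is $q/\gcd(q,N_1,N_2,\ldots)$.

A prime dividing $q/G$ fails to divide some $a_j/G$. It therefore divides each $N_\ell/G$ with probability at most $1/2$, independently. There are at most $Q$ such primes. With probability at least $1-\delta/6$, the common denominator is consequently $q/G$.

Replace $\mathbf a$ by $\mathbf a/G$, rescaling $v,p,q$ accordingly. This preserves integrality, the sign of $v$, and (2). We now know $p$ and $q$.

**Measuring a vector.** For $\mathbf y\in[0,1]^s$, we can estimate $\langle\mathbf a,\mathbf y\rangle$ by bisection over $\zeta\in[-sQ,sQ]$. Test $\mathbf y+(\zeta/q)\mathbf e_-$ if $\zeta\ge0$, and $\mathbf y+(|\zeta|/p)\mathbf e_+$ otherwise. The tested vector has value $\langle\mathbf a,\mathbf y\rangle-\zeta$ and norm at most $2sQ$. A signed outcome halves the interval, while $?$ shows that $\zeta$ is accurate to $2sQ\eta\le10^{-3}$.

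Applying this to the fractional parts of $\alpha\mathbf x$, we can estimate $\alpha v$ modulo one to within $10^{-3}$ using $O(\Lambda)$ tests, for any $\alpha\ge0$.

## B.4 Finding the sign of the margin

Let $E$ be the set of integers $e$ such that $2^e\le\langle\mathbf c,\mathbf x\rangle<2^{e+1}$ for some integer vector $\mathbf c\in[-Q,Q]^s$. This set is known without queries.

**Lemma B.3.** $|E|=O(s\log(2sQ))$.

*Proof.* Choose $h\ge|E|/2$ members of $E$ with the same parity, and a vector $\mathbf c$ for each. In increasing order, each value $\langle\mathbf c,\mathbf x\rangle$ is more than twice the preceding one. The $2^h$ subset sums of the values are therefore distinct, and so are those of the vectors. These are integer vectors in $[-hQ,hQ]^s$. Hence $2^h\le(2hQ+1)^s$, which gives the bound. □

Put $E'=E+\{-5,\ldots,1\}$. For each $e\in E'$, draw $O(\Lambda)$ numbers $\alpha$ uniformly from $[0,2^{-e}/20]$. To *compare at $e$*, estimate $\alpha v$ modulo one for these numbers. Report *large* if some estimate is more than $1/10$ from every integer, and *small* otherwise.

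If $|v|\le2^e$, the report is always small. If $|v|\ge20\cdot2^e$, then $\alpha|v|$ is uniform on $[0,\ell]$ for some $\ell\ge1$. Its distance from the integers is at least $1/5$ with probability at least $\frac35\lfloor\ell\rfloor/\ell\ge\frac3{10}$. By Lemma B.3 and a union bound, with probability at least $1-\delta/6$ every such $e\in E'$ has a sample that forces a large report.

If $v=0$, every report is small. Otherwise let $2^{e^*}\le|v|<2^{e^*+1}$, so $e^*\in E$. Reports are large for $e\le e^*-5$ and small for $e\ge e^*+1$.

Compare first at $\min E'$. A small report means $v=0$, and we output *accept*. Otherwise, binary search finds consecutive elements $e<e'$ of $E'$ with a large report at $e$ and a small report at $e'$. Since $e^*-5\in E'$, we have $e^*-5\le e\le e^*$.

Finally, take $\alpha=2^{-e-8}$. Then $1/256\le|\alpha v|<1/4$, so the estimate of $\alpha v$, reduced to $[-1/2,1/2)$, has the sign of $v$. This stage makes $O(\Lambda)$ comparisons of $O(\Lambda^2)$ tests each. Theorem 3.1 follows. □

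## B.5 Bit agents and proof of Theorem 3.2

Put $K=Q-1\ge1$. A bit agent has threshold $\varepsilon$. She has utility $0$ for a *base alternative*, numbered $0$, and utility $1-\varepsilon b_j$ for each alternative $j\in[d]$. Any other alternative has utility $\varepsilon$. The case $d=1$ is the agent used by Anonymous (2027, Appendix E.6).

For a lottery $\mathbf y$, let $w=\sum_{j\in[d]}y_j$ and $h=Kw-y_0$. Then

$$Qg(\mathbf y)=h-\sum_{j\in[d]}b_jy_j.$$

If $h<0$, every type rejects, and we use response mean $1/2-\lambda$. If $h\ge w$, every type accepts, and we use $1/2+\lambda$.

Otherwise $0\le h<w$. Then $1\ge y_0+w>Kw$, so $w<1/K\le2\varepsilon$. With $\pi_j=y_j/w$ and $t=h/w$, the margin is $\varepsilon w(t-\langle\mathbf b,\boldsymbol\pi\rangle)$. We use the mean in (1), which is admissible because $\varepsilon w\le2\varepsilon^2$ and $\theta/2\le\beta$.

Responses use independent randomness, and all means lie in $[1/4,3/4]$. Every pair $(\boldsymbol\pi,t)$ arises, from the lottery proportional to $(K-t,\boldsymbol\pi)$. Agents other than bit agents always answer truthfully.

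**Lemma B.4.** *Consider $r$ bit agents with $d$ bits each, together with any fixed agents. Let $T$ be the query count.*

*(i) Suppose flipping any one of the $rd$ bits of an instance changes the answer to a yes/no question. Then every $(1-\delta)$-correct algorithm for that question has $\mathbb E[T]=\Omega(rd^\theta U\log(1/\delta))$ on this instance.*

*(ii) For random bits $\mathbf b$, the history $H$ up to any stopping time satisfies $I(\mathbf b;H)\le4\mu^2\mathbb E[T]$.*

*Proof.* We have $|\phi(u)-\phi(u')|\le2|u-u'|^{\theta/2}$. Flipping bit $j$ of the queried agent changes the argument in (1) by $\pi_j$. The response divergences of one query, summed over all $rd$ flips, are thus at most

$$\tfrac{64}{3}\mu^2\sum_j\pi_j^\theta\le22\mu^2d^{1-\theta}.$$

Summing Lemma A.2 over the flips gives $\frac14rd\log(1/\delta)\le22\mu^2d^{1-\theta}\mathbb E[T]$, proving (i).

For (ii), let $P_*$ be the history law when (1) is replaced by $1/2$. This law does not depend on $\mathbf b$, so $I(\mathbf b;H)\le\mathbb E_{\mathbf b}\mathrm{KL}(P_{\mathbf b}\|P_*)$. Each response contributes at most $4\mu^2$. □

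*Proof of Theorem 3.2.* Take $n$ bit agents on the same alternatives, with $d=s-1$. The lottery proportional to $(K,1/d,\ldots,1/d)$ is unanimously acceptable exactly when all bits are zero. Apply Lemma B.4(i) to that instance. □

# C PROOFS FOR SECTION 4

## C.1 Proof of Lemma 4.2

**Splitting the response rule by degree.** Let $L\ge1$ be the largest integer with $L2^L\le d/10$. Then $L=O(\log d)$ and $2^L=\Omega(d/\log d)$.

Jackson's theorem states that a function on $[-1,1]$ with modulus of continuity $\omega$ is uniformly within $O(\omega(1/N))$ of a polynomial of degree at most $N$ (Rivlin, 1969). Choose polynomials $J_\ell$ of degree at most $2^\ell$ within $O(2^{-\beta\ell})$ of $\phi$, with $J_0=0$. Define

$$\phi_\ell=J_\ell-J_{\ell-1}\quad(1\le\ell<L),\qquad \phi_L=\phi-J_{L-1}.$$

These functions sum to $\phi$ and satisfy $|\phi_\ell|\le C_02^{-\beta\ell}$ on $[-1,1]$, for an absolute constant $C_0$.

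It suffices to treat a fixed seed, since approximating polynomials can be averaged. The algorithm is then a binary tree of depth at most $T_0$. For $\mathbf z\in\mathbb C^L$, replace each mean (1) by

$$p_{\mathbf z}=\tfrac12+\mu\sum_\ell z_\ell\,\phi_\ell(t-\langle\mathbf b,\boldsymbol\pi\rangle),$$

and leave the other means unchanged. Let $F(\mathbf b,\mathbf z)$ be the sum, over leaves, of the output times the product of the weights $p_{\mathbf z}$ or $1-p_{\mathbf z}$ along the path. The true expected output is $F(\mathbf b,\mathbf 1)$.

Expand $F=\sum_{\mathbf k}F_{\mathbf k}(\mathbf b)\mathbf z^{\mathbf k}$. If $k_L=0$, then $F_{\mathbf k}$ is a polynomial in $\mathbf b$ of degree at most $\sum_\ell k_\ell2^\ell$.

**Bounding growth at complex arguments.** For $p\in[1/4,3/4]$ and $\xi\in\mathbb C$,

$$|p+\xi|+|1-p-\xi|\le\frac{|p+\xi|^2+p^2}{2p}+\frac{|1-p-\xi|^2+(1-p)^2}{2(1-p)}=1+\frac{|\xi|^2}{2p(1-p)}\le e^{3|\xi|^2}.$$

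Put $R=1+40L$. Fix $I\subseteq[L]$, and suppose $|z_\ell|=R$ on $I$ and $z_\ell=1$ elsewhere. By Cauchy–Schwarz, every node has

$$|p_{\mathbf z}-p_{\mathbf 1}|^2\le4R^2LC_0^2\mu^2\sum_{\ell\in I}4^{-\beta\ell}.$$

Induction on the depth of the tree gives

$$|F(\mathbf b,\mathbf z)|\le\prod_{\ell\in I}e^{E_\ell},\qquad E_\ell:=12R^2LC_0^2\mu^2T_0\,4^{-\beta\ell}.\tag{3}$$

Since $2\beta\le1$, we have $d^{2\beta}/\log d\le(d/\log d)^{2\beta}=O(4^{\beta L})$. Thus $E_\ell=O(c\,4^{\beta(L-\ell)})$. For sufficiently small $c$, this gives $E_\ell\le2^{L-\ell-1}$.

**Truncating the expansion.** Let $D_\ell=\lfloor E_\ell\rfloor$, and let $\widetilde F$ be the sum of the $F_{\mathbf k}$ with $k_\ell\le D_\ell$ for all $\ell$. Since $D_L=0$, this is a polynomial of degree at most $\sum_\ell D_\ell2^\ell\le L2^L\le d/10$.

By inclusion–exclusion,

$$F(\mathbf b,\mathbf 1)-\widetilde F(\mathbf b)=\sum_{I\ne\varnothing}(-1)^{|I|+1}\sum_{\mathbf k:\ k_\ell>D_\ell\ \forall\ell\in I}F_{\mathbf k}(\mathbf b).$$

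For a fixed $I$, set the variables outside $I$ to one and apply Cauchy's coefficient estimate to the others, using (3). The inner sum has absolute value at most

$$\prod_{\ell\in I}\Big(e^{E_\ell}\sum_{j>D_\ell}R^{-j}\Big)=\prod_{\ell\in I}\frac{e^{E_\ell}R^{-D_\ell}}{R-1}\le\Big(\frac e{40L}\Big)^{|I|}.$$

The total error is at most $(1+e/(40L))^L-1<1/10$. □

## C.2 Proof of Theorem 4.1

For the upper bound, either use Fact 2.3 once or use Theorem 3.1 on each proposal, with fresh samples and error allowance $\delta/k$.

For the lower bound, let $d=m-1$ and $B=\lceil\log_2m\rceil$. Theorem 3.2 suffices if $\beta\ge1/2$, if $k<B$, or if $m$ is bounded by a constant. Assume none of these holds.

**The proposer.** Take a bit agent with uniform $\mathbf b$. The proposer runs $J=\lfloor k/B\rfloor$ phases. In each, it draws a new uniform set $S\subseteq[d]$ and finds $\sum_{j\in S}b_j$ by binary search on the verdicts. This uses at most $B$ proposals, with $\boldsymbol\pi$ uniform on $S$. Correct verdicts determine the parity $\chi_S(\mathbf b)=(-1)^{\sum_{j\in S}b_j}$.

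Suppose the expected total query count is at most

$$\min\{JT_0/100,\ d/(1000\mu^2)\}.$$

This quantity has the order claimed in the theorem, so it suffices to reach a contradiction.

Some phase has expected count at most $T_0/100$. Let $S$ be its set, and let $Z$ be the parity determined by its verdicts. If the phase would exceed $T_0$ queries, interrupt it and put $Z=1$. By Markov's inequality, $Z$ is wrong with probability at most $0.26$. Thus

$$\mathbb E[Z\chi_S(\mathbf b)]\ge0.48.\tag{4}$$

**What earlier phases reveal.** Let $H$ be the history before this phase, including the earlier sets, which we treat as part of the seed. Let $f_H(\mathbf b)=2^d\Pr(\mathbf b\mid H)$. Lemma B.4(ii) gives

$$\mathbb E\log f_H(\mathbf b)=I(\mathbf b;H)\le d/250.$$

The negative part of $\log f_H(\mathbf b)$ has expectation at most one, because $u\log(1/u)\le1$. Markov's inequality therefore gives $\Pr(f_H(\mathbf b)>e^{d/10})\le0.1$ for large $d$.

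Let $\bar f_H$ equal $f_H$ where $f_H\le e^{d/10}$, and zero elsewhere. Taking norms and inner products under the uniform distribution on $\{0,1\}^d$, we have $\|\bar f_H\|_1\le1$ and $\|\bar f_H\|_2^2\le e^{d/10}$.

**The next parity remains unpredictable.** Given $H$ and $S$, the interrupted phase is an algorithm with at most $T_0$ queries. Lemma 4.2 approximates its expected output by a polynomial $\widetilde F_{H,S}$ of degree at most $d/10$, bounded by $1.1$ on $\{0,1\}^d$. Hence

$$\mathbb E[Z\chi_S(\mathbf b)]\le0.2+\mathbb E\langle\bar f_H\chi_S,\widetilde F_{H,S}\rangle\le0.2+1.1\,\mathbb E\Big(\sum_{|A|\le d/10}\langle\bar f_H,\chi_{A\triangle S}\rangle^2\Big)^{1/2}.$$

The set $S$ is uniform and independent of $H$. By Parseval's identity and Hoeffding's inequality, the last sum has expectation over $S$ equal to

$$2^{-d}\,\big|\{A:|A|\le d/10\}\big|\,\|\bar f_H\|_2^2\le e^{-0.32d}e^{0.1d}.$$

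Therefore $\mathbb E[Z\chi_S(\mathbf b)]\le0.2+1.1e^{-0.11d}$, contradicting (4) for large $d$. □

# D PROOFS FOR SECTION 5

Any inequality $\langle\mathbf c,\mathbf x\rangle\ge0$ with integer coefficients in $[-K,1]$ is imposed by an agent with threshold $1-\varepsilon$ and utilities $1-\varepsilon+\varepsilon c_j$. We use such fixed agents below. Unused agents accept every lottery.

## D.1 Proof of Theorem 5.2

**The algorithm.** Check the prediction for every agent by Theorem 3.1, with error allowance $\delta/(2n)$. Return it if all accept. Otherwise, learn every acceptance set by Fact 2.3, with the same allowance, and solve the resulting linear program. This gives both upper bounds. A vertex of the common acceptance polytope has at most $n+1$ nonzero coordinates, since there are only $n+1$ constraints besides nonnegativity.

**An instance on which no prediction does better.** Let $d=\min\{m-1,\lceil n/4\rceil\}$, and number the alternatives $0,\ldots,m-1$. One fixed agent requires

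$$x_0\ge K\sum_{j\in[d]}x_j+\sum_{j>d}x_j.$$

If $d\ge2$, another $d$ agents require $x_1\ge x_2\ge\cdots\ge x_d\ge x_1$. The remaining agents, at least $n/4$ of them, are bit agents. Each requires $x_0\le\sum_{j\in[d]}(K-b_{ij})x_j$.

Together, these constraints force $x_j=0$ for $j>d$, $x_1=\cdots=x_d>0$, and $\sum_jb_{ij}x_j=0$ for every bit agent. Conversely, if all bits are zero, the lottery in the proof of Theorem 3.2 satisfies them. Consensus is thus feasible exactly when all bits are zero.

Fix any prediction and apply Lemma B.4(i) to the all-zero instance. This gives $\Omega(n\min\{n,m\}^\theta U\log(1/\delta))$. □

## D.2 Proof of Theorem 5.1

**Instances to be distinguished.** Let $r=\min\{\lfloor n/2\rfloor,\lceil m/4\rceil\}$ and $d=m-2r+1\ge m/4$. Write the coordinates of a lottery as

$$x_1,\ldots,x_d,\quad y_1,\ldots,y_r,\quad w_1,\ldots,w_{r-1},$$

and put $X=\sum_jx_j$. Fix $t\in\{0,\ldots,r\}$ and $c_1,\ldots,c_r\in\{0,1\}$ with sum $t$. Use $r$ bit agents, each with her own base alternative, and $r$ fixed agents:

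$$y_i\le KX-\sum_jb_{ij}x_j\quad(i\le r),\qquad w_i\ge(K-c_i)X\quad(i<r),$$

$$\sum_{i\le r}y_i\ge\sum_{i<r}w_i+(K-c_r)X.$$

We claim that consensus is feasible exactly when some column has $\sum_ib_{ij}\le t$. A feasible lottery has $X>0$, since otherwise all its coordinates vanish. Adding the constraints gives $\sum_jx_j(\sum_ib_{ij}-t)\le0$, so such a column exists. Conversely, given such a column $j$, take $\mathbf x=\mathbf e_j$, $y_i=K-b_{ij}$, and $w_i=K-c_i$, and normalize.

**Part (i).** Let $t=r-1$ and set every bit to one. This instance is infeasible, and flipping any bit makes it feasible. Lemma B.4(i) gives $\Omega(\min\{n,m\}m^\theta U\log(1/\delta))$, proving (i) for $n\le m$. Appendix D.1 proves it for $n\ge m$.

**Part (ii).** For bounded $m$, part (i) suffices. Otherwise, the assumption $n\ge C\log m$ ensures

$$\Delta:=\sqrt{8\log(100d)/r}\le1/2.$$

Set $t=\lfloor r/2-r\Delta/4\rfloor$. Let $P_0$ be the history law when all bits are independent and uniform. Let $P_j$ be the law when the bits in column $j$ instead have mean $(1-\Delta)/2$.

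By Hoeffding's inequality and a union bound, the instance is infeasible with probability at least $0.99$ under $P_0$. It is feasible with probability at least $0.99$ under $P_j$. The algorithm therefore returns a lottery with probability at most $0.26$ under $P_0$ and at least $0.74$ under $P_j$. Pinsker's inequality gives

$$\mathrm{KL}(P_0\|P_j)\ge0.46.\tag{5}$$

We may assume $\mathbb E_0[T]<\infty$. Put $\xi_{ij}=1-2b_{ij}$ and $M_{ij}=\mathbb E_0[\xi_{ij}\mid H]$, where $H$ is the complete history. Given the seed, the probability of a response sequence is a product of factors, each depending on only one agent's bits. The rows of the bit matrix thus remain independent given $H$, and

$$\frac{dP_j}{dP_0}=\mathbb E_0\Big[\prod_i(1+\Delta\xi_{ij})\,\Big|\,H\Big]=\prod_i(1+\Delta M_{ij}).$$

Since $\mathbb E_0M_{ij}=0$ and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$,

$$\mathrm{KL}(P_0\|P_j)\le\Delta^2\sum_i\mathbb E_0M_{ij}^2\le2\Delta^2\sum_iI(b_{ij};H).$$

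The last step is Pinsker's inequality applied to the posterior of each bit. The bits are independent under $P_0$, so $\sum_{i,j}I(b_{ij};H)\le I(\mathbf b;H)$. Summing over $j$ and using (5) and Lemma B.4(ii) gives

$$0.46\,d\le8\Delta^2\mu^2\,\mathbb E_0[T].$$

Hence $\mathbb E_0[T]=\Omega(rdU/\log m)=\Omega(m\min\{n,m\}U/\log m)$. Some fixed choice of bits has at least this expected count. □
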